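# Priors Are Necessary for Concentration of Martingale Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a converse to the PAC-Bayes Bernstein inequality. Every concentration bound for mixtures of bounded-increment martingales, however it depends on the mixing distribution and the average variance, follows from a Kullback–Leibler bound with suitable priors, up to an additive term on the scale of a standard deviation. For $N$ sums of i.i.d. variables this converse fails, and the largest factor by which the KL term can be beaten has exact order $\ln\ln N$.

## 1 Introduction

A weighted average of many martingales stays concentrated even when the weights are picked in hindsight, at a price that depends on how freely they may be picked. PAC-Bayes inequalities set this price by fixing a prior $\pi$ and charging the weights $\rho$ the amount $KL(\rho\|\pi)$. Seldin et al. [12] proved such inequalities in terms of the martingale variance. Balsubramani [1] made them uniform in time at the cost of an iterated logarithm, and a general theory of time-uniform bounds has followed [3, 8].

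The bound of [1] is described there as optimal, because each of its terms is needed in some example. That leaves room for a different measure of complexity, perhaps involving no prior, which agrees with KL in those examples and is much smaller elsewhere. The possibility is real: for bounds that use the sample size in place of the variance, Kuzborskij et al. [10] found a divergence that improves on KL by an unbounded factor.

We show that martingale bounds in terms of the variance admit no such improvement. Starting from an arbitrary valid bound, we construct priors whose KL bound matches it, with leading constant one, at every posterior and every variance simultaneously.

This conclusion relies on the variance being adaptive. We construct sets of posteriors on which independent increments concentrate better than any prior can explain, and we determine the order of the largest possible gain.

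### 1.1 Preliminaries

Let $\mathcal H$ be a measurable space and $\Delta(\mathcal H)$ its set of probability measures. A *family* is a jointly measurable collection of martingales $\{M_t(h)\}_{h\in\mathcal H}$ in a common filtration, with $M_0=0$ and differences $|\xi_t(h)|\le1$. Write $V_t(h)=\sum_{i\le t}\mathbb E[\xi_i^2(h)\mid\mathcal F_{i-1}]$, and let $\mathbb E_\rho$ denote the average over $h\sim\rho$. The letter $C$ denotes absolute constants, which we do not optimize.

A function $B:\Delta(\mathcal H)\times(0,\infty)\to[0,\infty]$ is *$\delta$-valid* if, for every family, with probability at least $1-\delta$,
$$\mathbb E_\rho M_t\le B(\rho,\mathbb E_\rho V_t)\qquad\text{for all }\rho,t\text{ with }\mathbb E_\rho V_t>0 .$$
No continuity, convexity or symmetry of $B$ is assumed. Two-sided bounds are in particular one-sided, and the value $\infty$ accommodates initial-time conditions.

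The standard valid bounds are as follows. Put $\psi(\lambda)=e^\lambda-1-\lambda$. A *scale prior* $\Pi$ is a countable list of triples $(w_a,\lambda_a,\pi_a)$ with $w_a,\lambda_a>0$, $\sum_aw_a\le1$ and $\pi_a\in\Delta(\mathcal H)$. It defines
$$B_{\Pi,\delta}(\rho,v)=\inf_a\ \frac{KL(\rho\|\pi_a)+\ln\frac1{w_a\delta}+\psi(\lambda_a)v}{\lambda_a},$$
which is $\delta$-valid (Lemma 5). Our main result says that nothing does appreciably better.

**Theorem 1 (Converse to PAC-Bayes Bernstein concentration).** *Let $0<\delta\le1/2$ and let $B$ be $\delta$-valid. There is a scale prior $\Pi$ such that, for all $\rho\in\Delta(\mathcal H)$ and $v>0$,*
$$B_{\Pi,\delta}(\rho,v)\le B(\rho,v)+C\sqrt{1+v+B(\rho,v)} .$$

The constant does not depend on $\mathcal H$, $\delta$ or $B$. Normalizing $\sum_aw_a\pi_a$ gives a single prior $\pi$ with $KL(\rho\|\pi)\le KL(\rho\|\pi_a)+\ln(1/w_a)$ for every $a$, which proves the following.

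**Corollary 2.** *Under the same assumptions, there is a prior $\pi$ such that, for all $\rho$ and $v$,*
$$\inf_{\lambda>0}\frac{KL(\rho\|\pi)+\ln\frac1\delta+\psi(\lambda)v}{\lambda}\le B(\rho,v)+C\sqrt{1+v+B(\rho,v)} .$$
*In particular, since $\psi(\lambda)\ge\lambda^2/2$, whenever $v\ge\max\{1,\,KL(\rho\|\pi)+\ln\frac1\delta\}$ we have*
$$B(\rho,v)\ge\sqrt{2v\left(KL(\rho\|\pi)+\ln\tfrac1\delta\right)}-C\sqrt v .$$

Our second result concerns bounds that need only hold for a smaller class of families. Call a family *i.i.d.* if the random functions $\xi_t(\cdot)$ are i.i.d. and generate the filtration. Such a family has deterministic variances $V_t(h)$.

**Theorem 3 (The gain from independence).** *Let $\mathcal H$ have $N\ge16$ elements.*

*(a) Suppose $B$ is nondecreasing in $v$ and $\frac12$-valid for i.i.d. families. There is a prior $\pi$ such that, for all $\rho$ and $v$,*
$$KL(\rho\|\pi)\le C\,(\ln\ln N)\left(1+\frac{B(\rho,v)^2}{v}\right).$$

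*(b) For each $K\ge1$ there are arbitrarily large $N$ and finite sets $T\subset\Delta(\mathcal H)$ with two properties. First, every prior $\pi$ satisfies*
$$\max_{\rho\in T}KL(\rho\|\pi)\ge\tfrac18K\ln\ln N .$$
*Second, for every $\delta\in(0,1)$, the bound equal to $\infty$ off $T$ and given on $T$ by*
$$B(\rho,v)=C\big(\sqrt{v\Lambda}+\Lambda\big),\qquad\Lambda=K+\ln\tfrac1\delta+\ln\ln(v+e),$$
*is $\delta$-valid for all families with deterministic variances.*

(Taking $v=K$ and $\delta=1/2$ in (b) shows that the factor $\ln\ln N$ in (a) has the right order.)

### 1.2 Discussion

The results are best read against the following bound, which our proofs do not use.

**Theorem 4 (Theorem 1 of [1], rescaled and with constants suppressed).** *For every prior $\pi$ and $\delta\le1/2$, the function equal to*
$$C\sqrt{v\left(KL(\rho\|\pi)+\ln\tfrac1\delta+\ln\ln v\right)}$$
*when $v\ge C\big(KL(\rho\|\pi)+\ln\frac1\delta\big)$, and to $\infty$ otherwise, is $\delta$-valid.*

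Given any competing bound $B$, apply Theorem 4 with the prior from Corollary 2. Throughout its range it is then at most $C(B+\sqrt{v\ln\ln v})$. Theorem 1 also identifies the improvements that remain, up to its remainder: one can use the sharp function $\psi$, redistribute weight among the scales $\lambda$, and let the prior depend on the scale.

A remainder of order $\sqrt v$ cannot be avoided. Take one martingale and $\delta=1/2$, and set $B(v_0)=\sqrt{v_0}$ at a single $v_0$, with $B=\infty$ elsewhere. This is valid, by Doob's inequality for $(M_t+\sqrt{v_0})^2$ stopped before $V_t$ exceeds $v_0$. Yet every scale prior has $B_{\Pi,1/2}(v_0)\ge\sqrt{2v_0\ln2}>1.17\sqrt{v_0}$.

Earlier optimality results concern the change-of-measure inequality itself [2], or the best bound obtainable from a given proof template [5]. Both start from a prior. The closest result we know that derives a prior is due to Li and Long [11]. They show that valid per-hypothesis certificates for $n$ Bernoulli observations satisfy a Kraft inequality, up to $O(\log n)$ in the exponent. This corresponds to point-mass posteriors, which do not overlap and can be tested with independent processes. Overlap is the main difficulty here, and Theorem 3(b) shows that no construction with independent increments could prove Theorem 1.

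Theorem 1 covers bounds of the form considered in [1]. It does not cover bounds that use further information, such as the time $t$ or correlations between the martingales. In particular it is consistent with the inequalities of [10], which assume independent data and depend on the sample size.

#### 1.2.1 Proof Overview

For completeness we first recall the forward direction, which is standard [3, 6, 12].

**Lemma 5.** *For every scale prior $\Pi$, the bound $B_{\Pi,\delta}$ is $\delta$-valid. It holds also when $\mathbb E_\rho V_t=0$.*

*Proof.* For $x\le1$ and $\lambda>0$ we have $e^{\lambda x}\le1+\lambda x+\psi(\lambda)x^2$. Hence $\mathbb E_{\pi_a}\exp(\lambda_aM_t-\psi(\lambda_a)V_t)$ is a nonnegative supermartingale starting at 1. By Ville's inequality it stays below $1/(w_a\delta)$, except with probability $w_a\delta$. Take a union bound over $a$ and apply the Donsker–Varadhan inequality $\mathbb E_\rho f\le KL(\rho\|\pi)+\ln\mathbb E_\pi e^f$. ∎

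For the converse we must build a family that violates any bound which is too small. Consider posteriors $\rho_j$ with densities $f_j$ relative to a measure $\sum_ja_j\rho_j$. To make the KL bound tight at $\rho_j$, the martingale $h$ should accumulate variance proportional to $\ln f_j(h)$. This amount depends on $j$, and we do not know in advance which posterior will be lucky.

We therefore give each posterior a *trial*, a run of increments that is abandoned as soon as it strays from a prescribed line. Trial $j$ is won with probability about $a_j$. The martingale $h$ stays still until the trial's remaining odds are about $1:f_j(h)$, and joins it only then. Its expected participation in all the trials is thus about $\sum_ja_jf_j(h)=1$. Failed trials leave almost no trace, while the winning trial gives each $h$ the required variance.

The scheme resembles rejection sampling in channel simulation [7]. The estimate for a single trial uses Cramér's change of measure.

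#### 1.2.2 Choosing the Prior

The priors come from the redundancy–capacity theorem of information theory. We need a version with costs, and include the classical argument (see Kemperman [9]).

Let $(\rho_j,R_j)_{j\in T}$ be a nonempty collection of posteriors with real costs. For a finitely supported distribution $\nu$ on $T$, put
$$\rho_\nu=\sum_j\nu_j\rho_j,\qquad\Phi(\nu)=\sum_j\nu_j\big(KL(\rho_j\|\rho_\nu)-R_j\big).$$
The *capacity* $\Gamma(S)$ of a nonempty $S\subseteq T$ is the supremum of $\Phi(\nu)$ over $\nu$ supported in $S$.

**Lemma 6.** *(i) If $S$ is finite, the supremum is attained. A maximizer $\nu$ satisfies $KL(\rho_j\|\rho_\nu)\le R_j+\Gamma(S)$ for all $j\in S$, with equality when $\nu_j>0$.*

*(ii) If $\Gamma(T)<\infty$, some $\pi\in\Delta(\mathcal H)$ satisfies $KL(\rho_j\|\pi)\le R_j+\Gamma(T)$ for all $j\in T$.*

*Proof.* We use the lower semicontinuity of KL in total variation, and the identity
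$$\sum_j\nu_j\big(KL(\rho_j\|\pi)-R_j\big)=\Phi(\nu)+KL(\rho_\nu\|\pi).\tag{1}$$

(i) Densities relative to $\sum_{j\in S}\rho_j$ are bounded, so $\Phi$ is continuous by dominated convergence and has a maximizer $\nu$. For $\nu'=(1-\epsilon)\nu+\epsilon\delta_j$, identity (1) gives
$$\Gamma(S)\ge\Phi(\nu')\ge(1-\epsilon)\Gamma(S)+\epsilon\big(KL(\rho_j\|\rho_{\nu'})-R_j\big).$$
Rearranging and letting $\epsilon\downarrow0$ proves the inequality. Averaging it against $\nu$ forces equality on the support.

(ii) For finite $S$, let $\pi_S=\rho_\nu$ be the mixture from (i). If $S\subseteq S'$, then (i) for $S'$ and (1) give $KL(\pi_S\|\pi_{S'})\le\Gamma(S')-\Gamma(S)$. By Pinsker's inequality the net $(\pi_S)$ is Cauchy in total variation. Its limit has the required property by (i) and lower semicontinuity. ∎

## 2 Proof of Theorem 1

To each *slope* $s>0$ we attach the quantities
$$\lambda=\ln(1+s),\qquad u=\frac{1+s}{s^2},\qquad y=su,\qquad g=\lambda y,\qquad\kappa=g-u\psi(\lambda),$$
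and the function
$$c(n)=\kappa n+11g\sqrt n\qquad(n\ge0).$$
Note that $g\ge1$ and $u\le y^2$.

A *block* at slope $s$ is a variable $\zeta=Z-u$ with $Z\sim\mathrm{Poisson}(u)$, so it has mean 0 and variance $u$. Blocks will later be split into bounded increments. Let $Q$ be the law under which $Z\sim\mathrm{Poisson}((1+s)u)$ instead. Under $Q$, the variable $Y=\zeta/y-1$ has mean 0 and variance 1, and
$$\frac{dQ}{dP}=e^{\lambda\zeta-u\psi(\lambda)}=e^{\kappa+gY}.\tag{2}$$
In particular $\kappa=KL(Q\|P)>0$, so $c$ is increasing and concave.

The next lemma lets us add the probabilities of separate attempts to violate a bound.

**Lemma 7.** *Consider finitely many independent trials, in order, where trial $j$ is won with probability $\omega_j$. Let $E_j$ be an event determined by the trials other than $j$, with $P(E_j)\le1/32$. Put $W=\sum_j\omega_j$. With probability at least*
$$\tfrac78\min\{\tfrac34,\,1-e^{-W}\},$$
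*some trial is won and, for the first winner $j$, the event $E_j$ does not occur.*

*Proof.* Let $F_j$ be the event that no trial before $j$ is won. If $P(F_j)\ge1/4$, the probability that $j$ is the first winner and $E_j$ does not occur is
$$\omega_jP(F_j\setminus E_j)\ge\tfrac78\,\omega_jP(F_j).$$
These indices form an initial segment, and the sum of $\omega_jP(F_j)$ over it is the probability that it contains a winner. That probability exceeds $3/4$ if the segment is proper, and is at least $1-e^{-W}$ otherwise. ∎

### 2.1 A Trial That Can Be Joined Late

**Lemma 8.** *Fix a slope and an integer $L\ge1$. There is a rule that plays independent blocks labelled $L,L-1,\dots,1$ in that order, may abort after any block, and wins if it never aborts, with the following properties. Its winning probability $q$ is positive, and for every $1\le n\le L$:*

*(i) on winning, the blocks labelled $n,\dots,1$ sum to at least $y(n-9\sqrt n)$;*

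*(ii) $n\,P(\text{block }n\text{ is played})\le q\,e^{c(n)}$.*

*Proof.* Let stage $i$ consist of the labels in $[2^i,2^{i+1})\cap[1,L]$, and let $\ell_i\le2^i$ be its length. During stage $i$, abort as soon as the sum of the variables $Y$ since the start of that stage exceeds $2\cdot2^{i/2}$ in absolute value.

Suppose label $n$ belongs to stage $i$. On winning, the sum of $Y$ over labels $n,\dots,1$ is at least
$$-4\cdot2^{i/2}-2\sum_{l<i}2^{l/2}\ge-9\sqrt n .$$
This proves (i).

Under $Q$, Kolmogorov's inequality shows that a stage, once begun, is completed with probability at least $3/4$. By (2), stage $l$ is therefore completed with $P$-probability at least
$$\tfrac34\exp\big(-\kappa\ell_l-2g2^{l/2}\big).$$
Also by (2), stage $i$ survives its first $d$ blocks with $P$-probability at most $\exp(-\kappa d+2g2^{i/2})$.

Let $d$ be the number of blocks of stage $i$ preceding label $n$, so that $\ell_0+\dots+\ell_i-d=n$. The stages played before stage $i$ cancel in the following ratio:
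$$\frac{P(\text{block }n\text{ is played})}{q}\le\left(\tfrac43\right)^{i+1}\exp\Big(\kappa n+2g2^{i/2}+2g\sum_{l\le i}2^{l/2}\Big)\le\left(\tfrac43\right)^{i+1}e^{\kappa n+9g\sqrt n}.$$
Finally, $n(4/3)^{i+1}\le\frac43n^{3/2}\le e^{2\sqrt n}\le e^{2g\sqrt n}$, which gives (ii). ∎

### 2.2 A Kraft Inequality for Valid Bounds

Fix a $\delta$-valid $B$ with $\delta\le1/2$. Call $(\rho,v)$ a *target at slope $s$* if, with $m=v/u$,
$$B(\rho,v)<y\,(m-25\sqrt m).\tag{3}$$
Since $B\ge0$, every target has $m>625$. Give this target the cost $c(m)$. Let $\Gamma_s$ be the capacity of the set of all targets at slope $s$, with $\Gamma_s=-\infty$ if there are none.

We use slopes from the grids $G_r=\{2^{k/2^r}:k\in\mathbb Z\}$, for $r=0,1,\dots$. For $s\in G=\bigcup_rG_r$, put $\gamma_s=4^{-r}$, where $r$ is least with $s\in G_r$. Since $su(s)$ decreases in $s$, and $1-2^{-x}\ge x/2$ on $[0,1]$,
$$\sum_{s'\in G,\ s'\ge s}\gamma_{s'}u(s')\le u(s)\sum_{r\ge0}\frac{4^{-r}}{1-2^{-2^{-r}}}\le4u(s).\tag{4}$$

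**Theorem 9.** $\displaystyle\sum_{s\in G}\gamma_se^{\Gamma_s}\le3\delta$.

*Proof.* Choose finitely many slopes, and a finite nonempty set $S_s$ of targets at each. It suffices to prove that $W=\sum_s\gamma_se^{\Gamma(S_s)}$ is at most $3\delta$.

*Step 1: joining times.* Fix one of the slopes, and take the maximizer $\nu$ from Lemma 6(i). Keep only the targets $(\rho_j,v_j)$ with $\nu_j>0$, and put
$$a_j=e^{\Gamma(S_s)}\nu_j,\qquad\mu=\sum_ja_j\rho_j,\qquad f_j=\frac{d\rho_j}{d\mu}.$$
After setting the densities to zero on a $\mu$-null set, we have
$$\sum_ja_jf_j(h)\le1\quad\text{for every }h,\qquad\mathbb E_{\rho_j}\ln f_j=c(m_j).\tag{5}$$
The second statement is the equality case of Lemma 6(i).

Let $n_j^0(h)$ be the largest integer $n\ge0$ with $e^{c(n)}\le\max\{1,f_j(h)\}$. This function is bounded, because $f_j\le1/a_j$. By Jensen's inequality and (5),
$$c\big(\mathbb E_{\rho_j}n_j^0+1\big)\ge\mathbb E_{\rho_j}c(n_j^0+1)\ge c(m_j),$$
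so $\mathbb E_{\rho_j}n_j^0\ge m_j-1$. Let $L_j\ge1$ be the least integer for which $n_j=\min\{n_j^0,L_j\}$ has $\rho_j$-mean at least $m_j-257$. Then
$$m_j-257\le\mathbb E_{\rho_j}n_j\le m_j-256.\tag{6}$$

Let $q_j$ be the winning probability in Lemma 8 with $L=L_j$. By minimality of $L_j$, some $h$ has $n_j^0(h)\ge L_j$, so $e^{c(L_j)}\le1/a_j$. Lemma 8(ii) with $n=L_j$ now shows that $a_j\le q_j$.

*Step 2: the trials.* Trial $j$ starts by tossing a coin with success probability $\gamma_sa_j/q_j\le1$. On success it runs the rule of Lemma 8, and otherwise it is lost without playing a block. It is therefore won with probability $\gamma_sa_j$. Over all slopes and targets, these probabilities sum to $W$.

When trial $j$ plays its block labelled $n$, add that block to $M(h)$, and add $u$ to $V(h)$, for exactly those $h$ with $n_j(h)\ge n$. By Lemma 8(ii), the expected number of blocks that $h$ receives from trial $j$ is at most
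$$\frac{\gamma_sa_j}{q_j}\,q_je^{c(n_j(h))}\,\mathbf 1\{n_j(h)\ge1\}\le\gamma_sa_jf_j(h).\tag{7}$$
Run the trials independently, in order of decreasing slope, and freeze $M$ and $V$ after the first win.

*Step 3: the earlier trials.* Fix a trial $j$, with slope $s$ and parameters $u,y$. Let $M^-$ and $V^-$ be the total contributions of the trials before $j$, computed without freezing. By (7), (5) and (4), $\mathbb E[V^-(h)]\le4u$ for every $h$. Whether a block is played is decided before it is observed, so
$$\mathbb E\big[(\mathbb E_{\rho_j}M^-)^2\big]\le\mathbb E\big[\mathbb E_{\rho_j}(M^-)^2\big]=\mathbb E\big[\mathbb E_{\rho_j}V^-\big]\le4u\le4y^2 .$$
By Markov's inequality, the event
$$E_j=\{\mathbb E_{\rho_j}V^->256u\}\cup\{\mathbb E_{\rho_j}M^-<-16y\}$$
has probability at most $1/64+1/64=1/32$.

Suppose $j$ is the first winner and $E_j$ does not occur. By (6), the final variance satisfies $\mathbb E_{\rho_j}V\le um_j=v_j$. Lemma 8(i), Jensen's inequality, (6) and $\sqrt{m_j}>25$ give
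$$\mathbb E_{\rho_j}M\ge y\big(m_j-273-9\sqrt{m_j}\big)\ge y\big(m_j-20\sqrt{m_j}\big).$$
Now use (3), the inequality $y\sqrt{m_j}\ge\sqrt{v_j}$, and Lemma 7. With probability at least $\frac78\min\{\frac34,1-e^{-W}\}$, there is a first winner $j$ and
$$\mathbb E_{\rho_j}V\le v_j,\qquad\mathbb E_{\rho_j}M>B(\rho_j,v_j)+5\sqrt{v_j}.\tag{8}$$

*Step 4: bounded increments and exact variance.* Put the coins in $\mathcal F_0$, and reserve $k$ time steps for each of the finitely many potential blocks. Replace a block of variance $u$ by $k$ independent centered $\mathrm{Bernoulli}(u/k)$ increments. Unplayed blocks contribute zero increments. For large $k$ this defines a family.

As $k\to\infty$, the joint law of the block sums converges in total variation to the Poisson one. Each block now has variance $u(1-u/k)\le u$. Hence the lower bound on the probability of (8) survives up to $o(1)$.

Finally, let $d=\lceil\max_jv_j\rceil$. On the event (8), give every $h$ the same $d$ further increments, namely independent fair signs multiplied by $\sqrt{(v_j-\mathbb E_{\rho_j}V)/d}\le1$. This makes $\mathbb E_{\rho_j}V$ exactly $v_j$. By Chebyshev's inequality, these increments sum to at least $-5\sqrt{v_j}$ with conditional probability at least $24/25$, and in that case $B$ is violated.

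Letting $k\to\infty$, validity implies $\delta\ge\frac34\min\{\frac34,1-e^{-W}\}$. Since $\delta\le\frac12<\frac9{16}$, we obtain $1-e^{-W}\le4\delta/3\le2/3$. Convexity of $-\ln(1-x)$ then gives $W\le(2\ln3)\delta\le3\delta$. ∎

### 2.3 Proof of Theorem 1

For each $s\in G$ that has a target, $\Gamma_s$ is finite by Theorem 9. Let $\pi_s$ be the prior from Lemma 6(ii), and set
$$\lambda_s=\ln(1+s),\qquad w_s=\frac{\gamma_se^{\Gamma_s}}{3\delta}.$$
By Theorem 9, these triples form a scale prior $\Pi$. If $(\rho,v)$ is a target at slope $s$, then $KL(\rho\|\pi_s)\le c(m)+\Gamma_s$. Using $\kappa+u\psi(\lambda)=g=\lambda y$ and $g\ge1$, we get
$$B_{\Pi,\delta}(\rho,v)\le\frac{c(m)+\ln(3/\gamma_s)+\psi(\lambda)um}{\lambda}\le y\Big(m+11\sqrt m+\ln\frac3{\gamma_s}\Big).\tag{9}$$

It remains to show that every $(\rho,v)$ with $b=B(\rho,v)<\infty$ is a target at a suitable slope. Put
$$\sigma=\sqrt{1+v+b},\qquad x_0=b+1300\sigma,$$
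and let $r\ge0$ be least with $2^r\ge x_0/(1300\sigma)$. Consecutive points of $G_r$ have ratio at most $1+2^{-r}$. So there is an $s\in G_r$ for which $x=sv$ satisfies
$$b+1300\sigma\le x\le b+2600\sigma .$$
At this slope,
$$ym=x,\qquad y\sqrt m=\sqrt{v+x}\le51\sigma .$$
Since $25\cdot51<1300$, condition (3) holds.

Moreover $2^r\le2x_0/(1300\sigma)\le x/(51\sigma)\le\sqrt m$. As $m>625$, this gives $\ln(3/\gamma_s)\le\ln(3m)\le\sqrt m$. Substituting in (9),
$$B_{\Pi,\delta}(\rho,v)\le x+12\cdot51\sigma\le b+3212\,\sigma .\qquad∎$$

## 3 Proof of Theorem 3

With independent increments, each $h$ must commit to its variance in advance. A packing argument still detects any one level of the log-density $\ln(d\rho/d\pi)$, and there are about $\ln\ln N$ dyadic levels. This gives part (a). For part (b), we spread the divergence evenly over that many levels and arrange that no fixed variance profile can exploit many of them at once.

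### 3.1 Detecting One Level

The packing below is the random-coding form of a threshold argument from channel coding (cf. Feinstein [4]).

*Proof of Theorem 3(a).* Fix $z\ge1$. Let $T_z$ be the set of $\rho$ such that $B(\rho,v_\rho)\le z\sqrt{v_\rho}$ for some $v_\rho>0$. Let $\nu$ be a finitely supported distribution on $T_z$, with mean $\bar\rho$. For $k>0$ put
$$A_\rho=\{h:\rho(h)>e^k\bar\rho(h)\},\qquad\beta=\beta(k)=\mathbb E_{\rho\sim\nu}\,\rho(A_\rho).$$
We claim that, for a sufficiently large absolute constant $C_0$,
$$k\beta(k)\le C_0z^2\qquad\text{for all }k>0.\tag{10}$$
Suppose this fails at $k$. Then $k>C_0$ and $\beta>1/k$.

Draw $n=\lfloor e^{k/2}\rfloor$ posteriors $\rho_l$ independently from $\nu$, and write $A_l=A_{\rho_l}$ and $v_l=v_{\rho_l}$. Call $l$ *good* if
$$\rho_l(A_l)\ge\beta/2\qquad\text{and}\qquad\rho_l\Big(\bigcup_{l'\ne l}A_{l'}\Big)\le\beta/4 .$$
The first condition has probability at least $\beta/2$. Since $\bar\rho(A_\rho)\le e^{-k}$ for every $\rho$, the second fails with probability at most $4e^{-k/2}/\beta\le\beta/4$. Hence some draw has at least $n\beta/4\ge e^{k/3}$ good indices.

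Fix such a draw, put $D_l=A_l\setminus\bigcup_{l'\ne l}A_{l'}$, and keep only the good indices. The sets $D_l$ are disjoint, and $\beta_l=\rho_l(D_l)\ge\beta/4$. With independent fair signs $\varepsilon_{t,l}$ and small $\epsilon>0$, define the i.i.d. family
$$\xi_t(h)=\epsilon\sum_l\beta_l^{-1/2}\,\mathbf 1_{D_l}(h)\,\varepsilon_{t,l}.$$
At time $t_l=\lfloor v_l/(2\epsilon^2)\rfloor$ we have $0<\mathbb E_{\rho_l}V_{t_l}\le v_l$, and
$$\mathbb E_{\rho_l}M_{t_l}=\sqrt{\beta_l}\,S_l+U_l,\qquad S_l=\epsilon\sum_{t\le t_l}\varepsilon_{t,l}.$$
Here $U_l$ depends only on the signs with index $l'\ne l$. It has mean zero and variance at most $\frac{v_l}2\cdot\frac4\beta\cdot(\frac\beta4)^2=\beta v_l/8$. Thus $E_l=\{U_l<-2\sqrt{\beta v_l}\}$ has probability at most $1/32$.

Say that $l$ wins if $S_l\ge\frac12\sqrt{kv_l}$. As $\epsilon\to0$, the winning probability tends to $P(\mathcal N(0,1)\ge\sqrt{k/2})$, which exceeds $3e^{-k/3}$ because $k$ is large. For small $\epsilon$, Lemma 7 therefore applies with $W\ge2$. With probability at least $21/32$, some $l$ has
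$$\mathbb E_{\rho_l}M_{t_l}\ge\sqrt{\beta v_l}\Big(\frac{\sqrt k}4-2\Big)\ge\frac18\sqrt{k\beta v_l}>z\sqrt{v_l}.$$
Since $B$ is nondecreasing in $v$, this contradicts its validity and proves (10).

Every $h\in A_\rho$ has $\bar\rho(h)<e^{-k}$, so we also have $\beta(k)\le Ne^{-k}$. Consequently
$$\mathbb E_{\rho\sim\nu}KL(\rho\|\bar\rho)\le\int_0^\infty\beta(k)\,dk\le2+C_0z^2\ln\ln N .$$
Lemma 6(ii), with zero costs, gives a prior $\pi_z$ with $KL(\rho\|\pi_z)\le2+C_0z^2\ln\ln N$ on $T_z$. (If $T_z$ is empty, choose any prior.)

Set $\pi=\sum_{l\ge0}2^{-l-1}\pi_{2^l}$. Given $(\rho,v)$ with $B(\rho,v)<\infty$, take the least $l\ge0$ with $B(\rho,v)\le2^l\sqrt v$. Then $4^l\le4(1+B(\rho,v)^2/v)$ and $KL(\rho\|\pi)\le KL(\rho\|\pi_{2^l})+(l+1)\ln2$, which completes the proof. ∎

### 3.2 Posteriors That Beat Every Prior

Placing a small weight on a component of large divergence is the mechanism behind the examples of [10], whose divergence comes from [13]. Our construction superposes many such components. Their overlaps are chosen so that the gain survives the choice of both the prior and the variance profile.

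*Proof of Theorem 3(b).* Take any integer $J\ge11$ with $2^{J/2}\ge K$, and let $\mathbb F$ be the field with $2^{4^J}$ elements. Let $\mathcal H=\mathbb F\times(\mathbb F\setminus\{0\})$, with uniform distribution $\pi_0$. Then $\ln\ln N\le2J$.

The index $j$ ranges over $J+1,\dots,2J$. Put
$$p_j=2^{-2^j},\qquad\alpha_j=K2^{-j},\qquad\alpha=\sum_j\alpha_j\le2^{-J/2},$$
and fix sets $A_j\subset\mathbb F$ of size $p_j|\mathbb F|$. For $i\in\mathbb F$ define
$$A_{ij}=\{(a,b)\in\mathcal H:a+ib\in A_j\},\qquad\rho_{ij}=\pi_0(\cdot\mid A_{ij}),\qquad\rho_i=(1-\alpha)\pi_0+\sum_j\alpha_j\rho_{ij}.$$
Let $T=\{\rho_i:i\in\mathbb F\}$. For $i\ne i'$, the pair $(a+ib,a+i'b)$ is uniform on ordered pairs of distinct elements. Hence
$$\pi_0(A_{ij})=p_j,\qquad\pi_0(A_{ij}\cap A_{i'j})\le p_j^2.\tag{11}$$

*Step 1: every prior is far from some member of $T$.* For fixed $(a,b)\in\mathcal H$, the map $i\mapsto a+ib$ is a bijection. So the $\rho_i$ average to $\pi_0$, and by (1) the prior $\pi_0$ minimizes the average of $KL(\rho_i\|\pi)$.

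The density of $\rho_i$ is at least $1-\alpha$ everywhere, and at least $\alpha_j/p_j$ on $A_{ij}$. Therefore
$$KL(\rho_i\|\pi_0)\ge(1-\alpha)\ln(1-\alpha)+\sum_j\alpha_j\ln\frac{\alpha_j}{p_j}\ge-1+\frac{\ln2}2KJ\ge\frac{KJ}4 .$$
This proves the first property.

*Step 2: few posteriors favor the high-variance set.* Fix a family with deterministic variances, and a level $v>0$. If $\mathbb E_{\rho_i}V_t\le v$, then $\mathbb E_{\pi_0}V_t\le2v$. Define
$$\bar V(h)=\sup\{V_t(h):\mathbb E_{\pi_0}V_t\le2v\},\qquad D=\{h:\bar V(h)>2Jv\}.$$
The set $D$ is deterministic. By monotone convergence and Markov's inequality, $\pi_0(D)\le1/J$.

Let $I_j=\{i:\rho_{ij}(D)>2/J\}$. By Cauchy–Schwarz and (11),
$$\frac{|I_j|}J\le\sum_{i\in I_j}\big(\rho_{ij}(D)-\pi_0(D)\big)=\frac1{p_j}\operatorname{Cov}_{\pi_0}\Big(\mathbf 1_D,\sum_{i\in I_j}\mathbf 1_{A_{ij}}\Big)\le\sqrt{\frac{|I_j|}{Jp_j}} .$$
Thus $|I_j|\le J/p_j$. The measure $J^{-3}\sum_{j'}\sum_{i\in I_{j'}}\sum_jp_{j'}\rho_{ij}$ therefore has mass at most one. Extending it to a probability measure gives a deterministic prior $\pi_1$ with
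$$KL(\rho_{ij}\|\pi_1)\le\ln(J^3/p_{j'})\le2^{j'+1}\qquad\text{for all }j\text{, whenever }i\in I_{j'}.\tag{12}$$

*Step 3: concentration at level $v$.* Fix $\eta\in(0,1)$ and $\lambda\in(0,1]$. Put $\ell=\ln(3/\eta)$ and $\theta=\ln(1+\lambda2^{J/4})$. Concavity of the logarithm and convexity of $\psi$ give
$$\theta\ge\lambda J/6,\qquad\psi(\theta)/\theta\le e^\theta-1=\lambda2^{J/4}.$$
Also $\psi(\lambda)\le\lambda^2$. Apply Lemma 5 with the pairs $(\lambda,\pi_0)$, $(\lambda,\pi_1)$ and $(\theta,\pi_0)$, each of weight $1/3$, and work on the resulting event of probability at least $1-\eta$.

Take any $i,t$ with $\mathbb E_{\rho_i}V_t\le v$. Let $j^*$ be the least $j$ with $i\in I_j$, or $\infty$ if there is none. We split $\rho_i$ into weighted components and bound each with one of the three pairs. For $F\in\{D,D^c\}$ with $x=\rho_{ij}(F)>0$, the component $\rho_{ij}(\cdot\mid F)$ has weight $\alpha_jx$, and
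$$\alpha_jx\,KL\big(\rho_{ij}(\cdot\mid F)\,\|\,\pi_0\big)=\alpha_jx\ln\frac1{p_jx}\le Kx+\alpha_j .\tag{13}$$

- For $\pi_0$, and for $\rho_{ij}(\cdot\mid D)$ with $j<j^*$, use $(\lambda,\pi_0)$. Here $x\le2/J$, so by (13) the weighted divergences sum to at most $3K$.
- For $\rho_{ij}$ with $j\ge j^*$, use $(\lambda,\pi_1)$. Their total weight is at most $2K2^{-j^*}$, so by (12) the weighted divergences sum to at most $4K$.
- For $\rho_{ij}(\cdot\mid D^c)$ with $j<j^*$, use $(\theta,\pi_0)$. By (13) the weighted divergences sum to at most $2KJ$. Their total weight is at most $\alpha$, and $V_t\le2Jv$ on $D^c$.

Adding the three contributions,
$$\mathbb E_{\rho_i}M_t\le\frac{7K+\ell}\lambda+\lambda v+\frac{2KJ+\ell}\theta+2J2^{-J/4}\lambda v\le\frac{19K+2\ell}\lambda+6\lambda v .$$
With $\lambda=\min\{1,\sqrt{(K+\ell)/v}\}$, the right side is at most $25\big(\sqrt{v(K+\ell)}+K+\ell\big)$.

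*Step 4: all variances.* Apply Step 3 with $v=2^l$ and $\eta=\delta/(l(l+1))$, for every integer $l\ge1$. These events hold together with probability at least $1-\delta$. For given $i$ and $t$, use the least $l\ge1$ with $2^l\ge\mathbb E_{\rho_i}V_t$. Then $2^l\le2(1+\mathbb E_{\rho_i}V_t)$ and $K+\ell\le C\Lambda$, with $\Lambda$ evaluated at $\mathbb E_{\rho_i}V_t$. Since $\Lambda\ge1$, this proves the second property. ∎
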